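# A Short Proof of the Guarantees for Distributed Sparse Composite Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Gu, Zou and Zhu (2023) introduced a distributed estimator for sparse composite quantile regression whose error reaches the near-oracle rate within a bounded number of rounds. This paper gives a short, self-contained proof of their rate and support recovery theorems. The density estimates, the intercept update and the slope update are all expressed through one residual empirical process. A single increment bound, derived from Bernstein's inequality, then reduces both theorems to one deterministic induction. The sparsity and the number of quantile levels may grow as fast as in the original statement. Two counterexamples show that the penalty constant must be allowed to depend on the initial accuracy and on the round, and that the intercept bound needs an extra term in the first round.

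*Key words and phrases:* Composite quantile regression, distributed estimation, primal–dual witness, residual empirical process, support recovery.

## 1. Introduction

Large regression data sets are often high-dimensional, heavy-tailed and stored on many machines. Consider $N$ independent observations $(\mathbf x_i,Y_i)$ from

$$Y=\mathbf x^{T}\beta^*+\varepsilon, \tag{1.1}$$

where $\mathbf x=(X_1,\dots,X_p)^T$ has mean zero and covariance $\Sigma$. The noise $\varepsilon$ absorbs the intercept, is independent of $\mathbf x$, and has distribution function $F$ and density $f$. The support $\mathcal S$ of $\beta^*$ has size $s\ge1$. Given levels $0<\tau_1<\dots<\tau_K<1$, composite quantile regression (CQR; Zou and Yuan, 2008) estimates $\beta^*$ together with the quantiles $\alpha_k^*=F^{-1}(\tau_k)$.

For one quantile level, Chen et al. (2020) turned a Newton step into a lasso problem that a single machine can solve from aggregated gradients. Chen, Gu, Zou and Zhu (2023), hereafter CGZZ, extended this method to CQR. Their main result, Theorem 2, bounds the error after $t$ rounds, and their Theorem 4 gives support recovery.

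The proof given here rests on three observations.

1. The kernel density estimate is an average of increments of the score process. It therefore needs no probabilistic analysis of its own.
2. The pooled Gram matrix cancels from the update. One remainder vector per quantile level then drives both the intercepts and the slopes.
3. The lasso optimality conditions can be checked against $\Sigma$ itself. This gives the error bounds and the support at once, with no cone argument and no sample irrepresentable condition.

Section 2 recalls the algorithm and derives the identities behind the first two observations. Section 3 states the theorems and compares them with earlier work. Section 4 gives the counterexamples, and Section 5 concludes. Complete proofs follow in the Supplementary Material.

Throughout, $|\cdot|_q$ is the vector $\ell_q$-norm and $\|\cdot\|_\infty$ is the largest absolute row sum of a matrix. Write $L=\log N$, $b=(L/N)^{1/2}$ and $f_k=f(\alpha^*_k)$. The letter $C$ denotes constants that depend only on the constants in Conditions (C1)–(C4) and in the bandwidth choice below.

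## 2. Distributed Sparse CQR

### 2.1 The iteration

The central node holds $n$ observations, with Gram matrix $\widehat\Sigma_1=n^{-1}\sum_{i\le n}\mathbf x_i\mathbf x_i^T$. The pooled Gram matrix is $\widehat\Sigma=N^{-1}\sum_{i\le N}\mathbf x_i\mathbf x_i^T$. Round $g$ starts from the residuals $\widehat e_{ik}=Y_i-\widehat\alpha_k^{(g-1)}-\mathbf x_i^T\widehat\beta^{(g-1)}$. With a kernel $\mathcal K$ and a bandwidth $h_g$, it computes

$$\widehat f_k=\frac1{Nh_g}\sum_{i=1}^N\mathcal K(\widehat e_{ik}/h_g),\qquad \widehat f=\frac1K\sum_{k=1}^K\widehat f_k,$$

$$\widetilde Y_i=\mathbf x_i^T\widehat\beta^{(g-1)}-\frac1{K\widehat f}\sum_{k=1}^K\{I(\widehat e_{ik}\le0)-\tau_k\}.$$

The updates, (2.13) and (2.14) in CGZZ, are

$$\widehat\alpha_k^{(g)}=\widehat\alpha_k^{(g-1)}-\frac1{N\widehat f_k}\sum_{i=1}^N\{I(\widehat e_{ik}\le0)-\tau_k\},\tag{2.1}$$

$$\widehat\beta^{(g)}=\arg\min_\beta\ \tfrac12\beta^T\widehat\Sigma_1\beta-\beta^T\Big\{\frac1N\sum_{i=1}^N\mathbf x_i\widetilde Y_i+(\widehat\Sigma_1-\widehat\Sigma)\widehat\beta^{(g-1)}\Big\}+\lambda_g|\beta|_1.\tag{2.2}$$

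### 2.2 One process and one remainder

Let $\mathbf z=(1,\mathbf x^T)^T$, with coordinates indexed by $0,\dots,p$. Put $\Omega=E(\mathbf z\mathbf z^T)=\operatorname{diag}(1,\Sigma)$ and $\mathbf e_0=(1,0,\dots,0)^T$. For $\theta\in\mathbb R^{p+1}$, define

$$G_k(\theta)=\frac1N\sum_{i=1}^N\mathbf z_i\{I(\varepsilon_i\le\alpha_k^*+\mathbf z_i^T\theta)-\tau_k\}.$$

A second subscript $j$ selects coordinate $j$, and a second subscript $x$ selects coordinates $1,\dots,p$.

Fix a round $g$. Write $h=h_g$, and denote the errors entering the round by

$$u=\widehat\alpha^{(g-1)}-\alpha^*,\qquad\delta=\widehat\beta^{(g-1)}-\beta^*,\qquad\theta_k=(u_k,\delta^T)^T.$$

Under (C3) below, $\mathcal K(y)=-\int_{-1}^1\mathcal K'(v)I(y\le v)\,dv$ and $\int\mathcal K'=0$. Hence

$$\widehat f_k=-\frac1h\int_{-1}^1\mathcal K'(v)\,G_{k,0}(\theta_k+hv\mathbf e_0)\,dv.\tag{2.3}$$

Define the remainder $R_k=\widehat f_k\Omega\theta_k-G_k(\theta_k)$. Then (2.1) reads

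$$\widehat\alpha_k^{(g)}-\alpha_k^*=R_{k,0}/\widehat f_k.\tag{2.4}$$

The vector in braces in (2.2) equals $\widehat\Sigma_1\widehat\beta^{(g-1)}-(K\widehat f)^{-1}\sum_kG_{k,x}(\theta_k)$. In terms of $\Delta=\beta-\beta^*$, the objective in (2.2) is therefore, up to a constant,

$$\Phi(\Delta)=\tfrac12\Delta^T\widehat\Sigma_1\Delta-w^T\Delta+\lambda_g|\beta^*+\Delta|_1,\qquad w=(\widehat\Sigma_1-\Sigma)\delta+\frac1{K\widehat f}\sum_{k=1}^KR_{k,x}.\tag{2.5}$$

## 3. Theoretical Results

The conditions are those of CGZZ.

**(C1)** $f$ is bounded and Lipschitz, and $\min_kf_k\ge\underline f>0$.

**(C2)** The eigenvalues of $\Sigma$ lie in $[c_0^{-1},c_0]$, and $\|\Sigma_{\mathcal S^c\times\mathcal S}\Sigma_{\mathcal S\times\mathcal S}^{-1}\|_\infty\le1-\eta$ for a constant $\eta\in(0,1)$.

**(C3)** $\mathcal K$ has a bounded derivative, vanishes outside $(-1,1)$, and integrates to one.

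**(C4)** $\sup_{|v|_2=1}E\exp\{c(v^T\mathbf x)^2\}$ is bounded for some $c>0$. Also $p=O(N^\nu)$, $n\ge N^\omega$ and $s+K=O(n^r)$, where $\nu>0$, $0<\omega<1$ and $0\le r<1/3$.

**(C5)** With $a_n=(sL/n)^{1/2}$, the initial errors satisfy $|\widehat\beta^{(0)}-\beta^*|_2=O_p(a_n)$ and $|\widehat\alpha^{(0)}-\alpha^*|_2=O_p(K^{1/2}a_n)$, and $\operatorname{pr}\{\operatorname{supp}(\widehat\beta^{(0)})\subseteq\mathcal S\}\to1$.

The initial estimates may depend on all the data. For $M\ge1$, let

$$\mathcal I_M=\big\{\operatorname{supp}(\widehat\beta^{(0)})\subseteq\mathcal S,\ \ |\widehat\beta^{(0)}-\beta^*|_2\le Ma_n,\ \ |\widehat\alpha^{(0)}-\alpha^*|_2\le MK^{1/2}a_n\big\}.$$

By (C5), $\liminf_N\operatorname{pr}(\mathcal I_M)\to1$ as $M\to\infty$. The rates and tuning parameters of CGZZ are

$$a^{(g)}=(sL/N)^{1/2}+s^{(2g+1)/2}(L/n)^{(g+1)/2},\qquad h_g\asymp a^{(g-1)},\qquad\lambda_g=C_g\{b+a_na^{(g-1)}\},\tag{3.1}$$

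where the constants in $\asymp$ do not depend on $g$. CGZZ ask that the penalty constants be sufficiently large. Here this means

$$C_1\ge AM^2,\qquad C_g\ge A(1+s^{-1/2}C_{g-1})\quad(g\ge2),\tag{3.2}$$

where $A\ge1$ is a constant of the same kind as $C$.

**Theorem 1.** *Assume (C1)–(C5). Fix $M\ge1$ and $\bar C<\infty$, and use (3.1) with constants $C_1,\dots,C_t\le\bar C$ satisfying (3.2). With probability at least $\operatorname{pr}(\mathcal I_M)-o(1)$, the first $t$ iterates exist and are unique, and*

$$|\widehat\beta^{(t)}-\beta^*|_2\le8c_0C_t\,a^{(t)},$$

$$|\widehat\alpha^{(t)}-\alpha^*|_2\le BK^{1/2}\big\{a^{(t)}+I(t=1)\,a_n|\widehat\alpha^{(0)}-\alpha^*|_\infty\big\}.$$

*The constant $B$ depends on neither $N$ nor $t$.*

**Theorem 2.** *On the same event, $\operatorname{supp}(\widehat\beta^{(t)})\subseteq\mathcal S$. The two sets are equal if*

$$\min_{j\in\mathcal S}|\beta_j^*|>4C_t\|\Sigma_{\mathcal S\times\mathcal S}^{-1}\|_\infty\big\{(L/N)^{1/2}+s^t(L/n)^{(t+1)/2}\big\}.$$

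Theorem 1 gives Theorems 1 and 2 of CGZZ, and Theorem 2 gives their Theorem 4. The rate $a^{(t)}$ is at most $2(sL/N)^{1/2}$ once $t\ge\log(N/n)/\log\{n/(s^2L)\}$, and this threshold is bounded under (C4). The statements differ from the published ones in two places. Section 4 shows that both differences are necessary.

*The penalty constant.* CGZZ write $C_0$ for every $C_g$, under a convention that lets constants change between appearances. Condition (3.2) makes the choice explicit. For fixed $t$, it always holds with $C_g=(2A)^gM^2$. If $s\ge4A^2$, and in particular if $s\to\infty$, any common constant $C_0\ge2AM^2$ works, even when $t$ grows with $N$. The failure probability is made arbitrarily small by the choice of $M$. It tends to zero if $\operatorname{pr}(\mathcal I_M)\to1$ for some fixed $M$.

*The first-round intercepts.* The term containing $I(t=1)$ is absent from CGZZ. It is $O(a^{(1)})$ when $|\widehat\alpha^{(0)}-\alpha^*|_\infty=O(s^{1/2}a_n)$, which holds on $\mathcal I_M$ whenever $K=O(s)$. The slope rate in every round, and the intercept rate for $t\ge2$, are exactly as published.

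The proofs of CGZZ are in an online supplement that I have not seen. I therefore compare with the scheme of Chen et al. (2020) for $K=1$, whose theorems those of CGZZ parallel. That scheme controls the density estimate and the score by separate uniform bounds. It obtains the $\ell_2$ rate from a cone argument under a compatibility condition, and then proves support recovery by a further argument. Here one uniform bound and one lasso lemma suffice, for growing $K$ as well. Related results by Tan et al. (2022), Wang and Shen (2024), Wu and Shi (2026) and Yang et al. (2026) concern other estimators.

The individual tools are classical. Integration by parts in a kernel estimate goes back to Nadaraya (1965), and its use with local increments to Stute (1982). Bracketing by monotonicity is standard for weighted residual processes (Koul, 2002). Lemma 3 is the primal–dual witness of Wainwright (2009), run with a population Hessian and a remainder as in Ravikumar et al. (2011). The simplification comes from combining them through (2.3)–(2.5), and from tracking the intercepts in the $\ell_1$-norm.

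## 4. Two Counterexamples

Neither example is used in proving the theorems. In both, $\mathbf x\sim\mathcal N(0,I_p)$, $\varepsilon\sim\mathcal N(0,1)$, $\beta^*=(1,0,\dots,0)^T$ and $N=n^4$. With any kernel satisfying (C3), all five conditions hold.

**Proposition 1.** *Let $p=2$ and $K=\lfloor n^{1/4}\rfloor$, with levels equally spaced from $1/4$ to $3/4$. Start from $\widehat\beta^{(0)}=\beta^*$ and $\widehat\alpha^{(0)}=\alpha^*+(K^{1/2}a_n,0,\dots,0)^T$. Then $|\widehat\alpha^{(1)}-\alpha^*|_2/(K^{1/2}a^{(1)})\to\infty$ in probability.*

**Proposition 2.** *Let $p=N^{42}$, $K=1$, $\tau_1=1/2$ and $\widehat\alpha^{(0)}=\alpha^*$. With probability tending to one, the objective in (2.2) is unbounded below*

*(i) in round 1, if $\widehat\beta^{(0)}=(1+Ma_n)\beta^*$ for a constant $M\ge\max(C_1,1)$;*

*(ii) in round 2, if $\widehat\beta^{(0)}=\beta^*$ and $C_1=C_2\ge A$.*

In (i), one may draw $M$ independently of the data from a distribution with unbounded support. Then (C5) still holds, yet no fixed $C_1$ makes the estimator exist with probability tending to one. By (ii), one constant cannot always serve in every round, however large it is.

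## 5. Conclusion

The estimation and support guarantees for distributed sparse CQR follow from one increment bound and a deterministic induction. The underlying event does not involve the kernel, the bandwidths, the penalties or the round. The tuning parameters may therefore be chosen from the data, provided they stay within the ranges in Theorem 1.

## Supplementary Material

All statements are for sufficiently large $N$. Condition (C4) implies

$$(s+K)^3L/n\to0.\tag{S.1}$$

It also implies $E|\mathbf z^T\theta|^{2q}\le q!\,C^q$ for all unit vectors $\theta$ and integers $q\ge1$.

The only concentration result needed is Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), in the following form. If $E|\xi|^q\le q!\,\sigma H^q$ for all integers $q\ge2$, then the mean $\bar\xi$ of $m$ independent copies satisfies

$$\operatorname{pr}\big[|\bar\xi-E\xi|>H\{2(\sigma y/m)^{1/2}+y/m\}\big]\le2e^{-y},\qquad y>0.\tag{S.2}$$

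### S1. Three lemmas

Let $\Theta$ be the set of vectors in the unit ball of $\mathbb R^{p+1}$ that are supported on $\{0\}\cup\mathcal S$. Put $D_k(\theta)=G_k(\theta)-EG_k(\theta)$.

**Lemma 1.** *On an event $\mathcal E$ with $\operatorname{pr}(\mathcal E)\to1$, the following hold for all $k$.*

*(a) $|G_k(0)|_\infty\le Cb$.*

*(b) $|(\widehat\Sigma_1-\Sigma)v|_\infty\le\gamma|v|_2$ for all $v$ supported on $\mathcal S$, where $\gamma=C\{(s+L)/n\}^{1/2}$.*

*(c) $|D_k(\theta)-D_k(\theta')|_\infty\le C\{b(s|\theta-\theta'|_2)^{1/2}+sb^2\}$ for all $\theta,\theta'\in\Theta$.*

*Proof.* For (a), note that $EG_k(0)=0$. Apply (S.2) with $\sigma=1$ and $y=CL$ to each of the $K(p+1)$ coordinates.

For (b), take a $1/2$-net of the unit sphere of $\mathbb R^{\mathcal S}$ with at most $5^s$ points, which exists by the usual volume bound. Apply (S.2) with $\sigma=1$ and $y=C(s+L)$ to $X_j\mathbf x^Tv$, for each $j$ and each $v$ in the net. The norm of a linear functional is at most twice its maximum on the net, which gives (b).

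For (c), fix $k$. By linearity, we may replace the multiplier $\mathbf z$ in $G_k$ by a nonnegative scalar $W\in\{1,X_j^+,X_j^-:j\le p\}$. Call the resulting process $G$ and its centered version $D$. Let

$$\xi=W\{I(\varepsilon\le\alpha_k^*+\mathbf z^T\theta)-I(\varepsilon\le\alpha_k^*+\mathbf z^T\theta')\}.$$

Conditioning on $\mathbf x$ and using the Cauchy–Schwarz inequality gives

$$E|\xi|^q\le(\sup f)\,E\{W^q|\mathbf z^T(\theta-\theta')|\}\le q!\,C^q|\theta-\theta'|_2,\qquad q\ge1.$$

In particular, $EG$ is $C$-Lipschitz.

Consider the grid of vectors supported on $\{0\}\cup\mathcal S$ with entries in $N^{-3}\mathbb Z\cap[-2,2]$. There are at most $e^{CsL}$ choices of $k$, $W$ and a pair of grid points. So (S.2), with $\sigma=|\theta-\theta'|_2$ and $y$ a large multiple of $sL$, gives the bound in (c) for all grid pairs with probability tending to one.

By Markov's inequality, $\max_i(1+|\mathbf x_{i,\mathcal S}|_1)\le N^2$ with probability $1-O(s/N)$. Given $\theta\in\Theta$, round it to the grid and add $\pm N^{-1}\mathbf e_0$. This gives grid points $\theta^\pm$ with $|\theta^\pm-\theta|_2\le2/N$ and $\mathbf z_i^T\theta^-\le\mathbf z_i^T\theta\le\mathbf z_i^T\theta^+$ for every $i$. Since $W\ge0$, we have $G(\theta^-)\le G(\theta)\le G(\theta^+)$. Therefore

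$$D(\theta)-D(\theta')\le D(\theta^+)-D(\theta'^{-})+C/N\le C\{b(s|\theta-\theta'|_2)^{1/2}+sb^2\},$$

where the last step uses $1/N\le b^2$. Exchanging $\theta$ and $\theta'$ completes the proof. ∎

The rest of the proof of the theorems is deterministic, on $\mathcal E$. The next two lemmas use the notation of Section 2.2.

**Lemma 2.** *Let $r_k=|\theta_k|_2$. Suppose that $\operatorname{supp}(\delta)\subseteq\mathcal S$, $r_k+h\le1$ and $sb^2\le h\le1/s$. Then*

$$|\widehat f_k-f_k|\le C\{r_k+h+b(s/h)^{1/2}\},\qquad|R_k|_\infty\le C\{b+h^2+r_k^2+br_k(s/h)^{1/2}\}.$$

*Proof.* Let $\theta,\theta'\in\Theta$ and $\rho=|\theta'-\theta|_2$. We have

$$EG_k(\theta')-EG_k(\theta)-f_k\Omega(\theta'-\theta)=E\Big[\mathbf z\int_{\mathbf z^T\theta}^{\mathbf z^T\theta'}\{f(\alpha_k^*+y)-f_k\}\,dy\Big].$$

By (C1) and Hölder's inequality, each coordinate is at most $C\rho(|\theta|_2+\rho)$ in absolute value. Adding Lemma 1(c) gives

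$$|G_k(\theta')-G_k(\theta)-f_k\Omega(\theta'-\theta)|_\infty\le C\{\rho(|\theta|_2+\rho)+b(s\rho)^{1/2}+sb^2\}.\tag{S.3}$$

Since $\int\mathcal K'=0$ and $\int v\mathcal K'(v)\,dv=-1$, identity (2.3) can be written as

$$\widehat f_k-f_k=-\frac1h\int_{-1}^1\mathcal K'(v)\{G_{k,0}(\theta_k+hv\mathbf e_0)-G_{k,0}(\theta_k)-f_khv\}\,dv.$$

The first claim follows from (S.3) with $\rho\le h$, because $sb^2/h\le b(s/h)^{1/2}$.

Next apply (S.3) with $\theta=0$ and $\theta'=\theta_k$. Together with Lemma 1(a) and $sb\le1$, it gives

$$|G_k(\theta_k)-f_k\Omega\theta_k|_\infty\le C\{b+r_k^2+b(sr_k)^{1/2}\}.$$

Here $(sr_k)^{1/2}\le(sh)^{1/2}+r_k(s/h)^{1/2}\le1+r_k(s/h)^{1/2}$. Adding $|(\widehat f_k-f_k)\Omega\theta_k|_\infty\le Cr_k|\widehat f_k-f_k|$ proves the second claim. ∎

**Lemma 3.** *Write $\lambda=\lambda_g$. If $|w|_\infty\le\eta\lambda/4$, then $\Phi$ has a unique minimizer $\Delta$. It is supported on $\mathcal S$, and*

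$$|\Delta|_2\le4c_0s^{1/2}\lambda,\qquad|\Delta|_\infty\le2\|\Sigma_{\mathcal S\times\mathcal S}^{-1}\|_\infty\lambda.$$

*Proof.* By (S.1), $16c_0\gamma s^{1/2}\le\eta$. For $v$ supported on $\mathcal S$, Lemma 1(b) then gives

$$v^T\widehat\Sigma_1v\ge(c_0^{-1}-\gamma s^{1/2})|v|_2^2\ge|v|_2^2/(2c_0).$$

So $\Phi$ has a unique minimizer $\Delta$ among vectors supported on $\mathcal S$. The gradient $\zeta=\widehat\Sigma_1\Delta-w$ of its smooth part satisfies $|\zeta_{\mathcal S}|_\infty\le\lambda$. Hence

$$|\Delta|_2^2/(2c_0)\le\Delta^T(\zeta+w)\le2\lambda s^{1/2}|\Delta|_2,$$

which is the $\ell_2$ bound. It follows that $|\zeta-\Sigma\Delta|_\infty\le\gamma|\Delta|_2+|w|_\infty\le\eta\lambda/2$. Thus $|\Sigma_{\mathcal S\times\mathcal S}\Delta_{\mathcal S}|_\infty\le(1+\eta/2)\lambda$. This gives the $\ell_\infty$ bound and, by (C2),

$$|\zeta_{\mathcal S^c}|_\infty\le(1-\eta)(1+\eta/2)\lambda+\eta\lambda/2<\lambda.$$

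By convexity, $\Phi(v)\ge\Phi(\Delta)+(\lambda-|\zeta_{\mathcal S^c}|_\infty)|v_{\mathcal S^c}|_1$ for every $v\in\mathbb R^p$. So $\Delta$ is the unique global minimizer. ∎

### S2. Proofs of Theorems 1 and 2

Work on $\mathcal E\cap\mathcal I_M$. The terms $O(\cdot)$ and $o(\cdot)$ below are deterministic and uniform in $g$ and $k$. They may depend on $M$ and $\bar C$.

Put $\kappa=s(L/n)^{1/2}\le1$ and $\ell_g=b+\kappa^g(L/n)^{1/2}$. Then $a^{(g)}=s^{1/2}\ell_g$ and $\lambda_g=C_g(\ell_g+\kappa b)$, so $C_g\ell_g\le\lambda_g\le2C_g\ell_g$. Directly from the definition,

$$\ell_{g-1}\le2(L/n)^{1/2},\qquad\kappa\ell_{g-1}\le\ell_g\qquad(g\ge1).\tag{S.4}$$

For $g\ge2$, we have $\ell_{g-1}^2\le2b^2+2\kappa^{2g-2}L/n\le2(L/n)^{1/2}\ell_g$. So (S.1) gives

$$(s+K)^{3/2}\ell_{g-1}^2=o(\ell_g)\qquad(g\ge2).\tag{S.5}$$

We show by induction on $g\ge1$ that round $g$ is well defined and that

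$$\operatorname{supp}(\widehat\beta^{(g)})\subseteq\mathcal S,\qquad|\widehat\beta^{(g)}-\beta^*|_2\le4c_0s^{1/2}\lambda_g,\qquad|\widehat\alpha^{(g)}-\alpha^*|_1\le K\lambda_g.\tag{S.6}$$

**Step 1: the remainder.** Consider round $g$. By $\mathcal I_M$ if $g=1$, and by the induction hypothesis otherwise, $\delta$ is supported on $\mathcal S$ and

$$K^{-1}\sum_kr_k\le|\delta|_2+K^{-1}|u|_1=O(a^{(g-1)})=O(h).$$

By (S.1) and (S.4), $(s+K)h=o(1)$. Hence $\max_kr_k=O(Kh)=o(1)$. Also $sb^2/h=O(s^{1/2}b)=o(1)$. Lemma 2 therefore applies, and shows that $\widehat f_k\ge\underline f/2$ for all $k$. Since $K^{-1}\sum_kr_k(s/h)^{1/2}=O\{(sh)^{1/2}\}=o(1)$, averaging its second bound gives

$$\frac1K\sum_k|R_k|_\infty\le C(b+h^2+|\delta|_2^2+K^{-1}|u|_2^2).\tag{S.7}$$

By (2.4) and (2.5), both $|w|_\infty$ and $K^{-1}|\widehat\alpha^{(g)}-\alpha^*|_1$ are at most

$$T=\gamma|\delta|_2+C(b+h^2+|\delta|_2^2+K^{-1}|u|_2^2).$$

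**Step 2: closing the induction.** If $g=1$, then $\gamma+h\le Ca_n$ and $b+a_n^2=\ell_1$. So $T\le CM^2\ell_1$.

If $g\ge2$, the induction hypothesis and (S.5) give

$$h^2+|\delta|_2^2+K^{-1}|u|_1^2=O\{(s+K)\ell_{g-1}^2\}=o(\ell_g).$$

Since $\gamma s^{1/2}\le C\kappa(s^{-1/2}+L^{-1/2})$, (S.4) also gives $\gamma|\delta|_2\le CC_{g-1}(s^{-1/2}+L^{-1/2})\ell_g$. So $T\le C(1+s^{-1/2}C_{g-1})\ell_g$ for large $N$.

Take $A=4C/\eta$, where $C\ge1$ serves in both bounds on $T$. In either case (3.2) yields $T\le\eta\lambda_g/4$, and (S.6) follows from Lemma 3.

Since $\lambda_t\le2C_t\ell_t$, this proves the slope bound in Theorem 1. Lemma 3 also gives $|\widehat\beta^{(t)}-\beta^*|_\infty\le4C_t\|\Sigma_{\mathcal S\times\mathcal S}^{-1}\|_\infty\ell_t$, which proves Theorem 2.

**Step 3: the intercepts in $\ell_2$.** Use $br_k(s/h)^{1/2}\le r_k^2+sb^2/h$ in Lemma 2. Then (2.4) gives

$$|\widehat\alpha_k^{(g)}-\alpha_k^*|\le C(b+sb^2/h+h^2+|\delta|_2^2)+Cu_k^2.$$

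The first term is $O(a^{(g)})$, because $sb^2/h=O(s^{1/2}b)$ and, by (S.4), $h^2+|\delta|_2^2=O(s\ell_{g-1}^2)=O(\ell_g)$. Hence

$$|\widehat\alpha^{(g)}-\alpha^*|_2\le O(K^{1/2}a^{(g)})+C|u|_2|u|_\infty.$$

For $g=1$, the last term is at most $CMK^{1/2}a_n|u|_\infty$. For $g\ge2$, it is at most $C|u|_1^2=O(K^2\ell_{g-1}^2)$, which is $o(K^{1/2}\ell_g)$ by (S.5). This completes the proof of Theorem 1. ∎

### S3. Proofs of Propositions 1 and 2

In both examples $s=1$, $a_n=\kappa$ and $b=o(\kappa^3)$. So $a^{(g)}=\ell_g\sim\kappa^{g+1}$ for $g\le2$, and $\lambda_g\sim C_g\kappa^{g+1}$ for $g=1,2$.

*Proof of Proposition 1.* Here $u_1=K^{1/2}\kappa\to0$ and $h=o(u_1)$. Let $f_1'=f'(\alpha_1^*)$, which is nonzero. The starting point is nonrandom, so Chebyshev's inequality and Taylor's theorem give

$$\widehat f_1=f_1+f_1'u_1+o_p(u_1),\qquad G_{1,0}(\theta_1)=f_1u_1+f_1'u_1^2/2+o_p(u_1^2).$$

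By (2.4), $\widehat\alpha_1^{(1)}-\alpha_1^*=\{f_1'/(2f_1)+o_p(1)\}K\kappa^2$, whereas $K^{1/2}a^{(1)}\sim K^{1/2}\kappa^2$. ∎

*Proof of Proposition 2.* All claims below hold with probability tending to one. We first find $v$ with

$$v_1=1,\qquad\widehat\Sigma_1v=0,\qquad|v|_1\le1/(8\kappa).$$

Let $\mathbf c_1,\dots,\mathbf c_p\in\mathbb R^n$ be the columns of the central design. For $j\ge2$, write $\mathbf c_j=\xi_j\mathbf c_1/|\mathbf c_1|_2+\mathbf y_j$ with $\mathbf y_j\perp\mathbf c_1$. Given $\mathbf c_1$, the $\xi_j$ and $\mathbf y_j$ are independent standard normal elements of $\mathbb R$ and $\mathbf c_1^\perp$. The set $J=\{j:\xi_j\ge9L^{1/2}\}$ has binomial size with mean of order $N^{3/2}L^{-1/2}$. So $|J|\ge3n$.

By Wendel (1962), the convex hull of $q$ independent standard normal vectors in $\mathbb R^d$ misses the origin with probability $\operatorname{pr}\{\operatorname{Bin}(q-1,1/2)<d\}$. Hence there are convex weights $\pi_j$ on $J$ with $\sum_j\pi_j\mathbf y_j=0$. Set $v_1=1$ and $v_j=-\pi_j|\mathbf c_1|_2/\sum_{i\in J}\pi_i\xi_i$ for $j\in J$, with all other entries zero. Then $\sum_jv_j\mathbf c_j=0$, and $|v|_1\le1+|\mathbf c_1|_2/(9L^{1/2})\le1/(8\kappa)$.

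Let $g=1$ in case (i) and $g=2$ in case (ii). The error entering round $g$ is supported on $\{1\}$ and satisfies $|\delta_1|\ge\lambda_g/(3\kappa)$. In (i), this holds because $\delta_1=M\kappa$. In (ii), Section S2 applies to round 1 with $M=1$. The optimality condition of that round is $(\widehat\Sigma_1)_{11}\delta_1=w_1-\lambda_1$, with $|w_1|\le\lambda_1/4$. So $|\delta_1|\ge\lambda_1/2\sim\lambda_2/(2\kappa)$.

Bound (S.7) does not use the penalty of round $g$. It gives $G_{1,1}(\theta_1)/\widehat f=\delta_1+O(\ell_g)$. For $j\ge2$, $X_j$ is independent of $(X_1,\varepsilon)$, so $EG_{1,j}$ vanishes on $\Theta$. Lemma 1 then gives $|G_{1,j}(\theta_1)|\le Cb$. In round $g$, we have $w=\widehat\Sigma_1\delta-G_{1,x}(\theta_1)/\widehat f$, and therefore

$$|w^Tv|\ge|\delta_1|-O(\ell_g+b/\kappa)>\lambda_g/(8\kappa)\ge\lambda_g|v|_1.$$

Since $\widehat\Sigma_1v=0$, $\Phi$ tends to $-\infty$ along $v$ or $-v$. ∎

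## References

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chen, C., Gu, Y., Zou, H., and Zhu, L. (2023). Distributed sparse composite quantile regression in ultrahigh dimensions. *Statistica Sinica*, 33:1143–1167.

Chen, X., Liu, W., Mao, X., and Yang, Z. (2020). Distributed high-dimensional regression under a quantile loss function. *Journal of Machine Learning Research*, 21:1–43.

Koul, H. L. (2002). *Weighted Empirical Processes in Dynamic Nonlinear Models*. Springer, second edition.

Nadaraya, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory of Probability and Its Applications*, 10:186–190.

Ravikumar, P., Wainwright, M. J., Raskutti, G., and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980.

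Stute, W. (1982). The oscillation behavior of empirical processes. *The Annals of Probability*, 10:86–107.

Tan, K. M., Battey, H., and Zhou, W.-X. (2022). Communication-constrained distributed quantile regression with optimal statistical guarantees. *Journal of Machine Learning Research*, 23. arXiv:2110.13113.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (lasso). *IEEE Transactions on Information Theory*, 55:2183–2202.

Wang, C. and Shen, Z. (2024). Distributed high-dimensional quantile regression: Estimation efficiency and support recovery. In *International Conference on Machine Learning*. arXiv:2405.07552.

Wendel, J. G. (1962). A problem in geometric probability. *Mathematica Scandinavica*, 11:109–111.

Wu, X. and Shi, J. Q. (2026). Heterogeneity-calibrated Byzantine-robust distributed composite quantile regression. arXiv:2609.19701.

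Yang, C., Shi, J., and Zhu, Z. (2026). Decentralized sparse quantile regression. arXiv:2611.04612.

Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *The Annals of Statistics*, 36:1108–1126.
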